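# Queueing networks with a single shared server: how much does the visit order matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One server cycles through $N$ gated queues with Poisson input, Markovian customer routing, and service and switch-over times of finite variance. Boon, van der Mei and Winands remark that the heavy-traffic mean waiting times do not depend on the visit order. We show that this fails when customers are routed, and we determine how much insensitivity survives when reordering leaves the switch-over times unchanged. The mean wait at a single queue can change by an unbounded factor, already for $N=3$. For the mean sojourn time the worst-case factor is $N^2/2+O(N)$ in heavy traffic, and $\Theta(N^2)$ at every load $0<\rho<1$, with absolute constants. If no customer can visit a queue twice, it is $\Theta(N\min\{N,1/(1-\rho)\})$. The general upper bound comes from an explicit approximation that ignores the visit order. Up to a constant factor, no such approximation has a smaller worst-case error.

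## 1 Introduction

This paper concerns a network of $N$ queues that share one server. The server attends to the queues cyclically and gives gated service. Customers enter in Poisson streams and move between queues according to a routing matrix. This polling model with customer routing goes back to Sidi et al. [10]. Boon, van der Mei and Winands [1] give its mean waiting times in light traffic and heavy traffic (HT), and interpolate between the two. They later obtained the waiting-time transforms [2] and studied path times in HT [3].

These formulas treat one visit order at a time. Remark 1 of [1] goes further and states that the HT mean waiting times are the same for all visit orders. That is true without routing, but with routing it conflicts with the HT formula of [1] itself. We ask for the best statement that can replace it. The closest worst-case comparison we know is by Fabian and Levy [4], who bound the effect of reordering the server's tours by a constant factor in a symmetric fluid model without routing. We know of no earlier bound of this kind for networks with routing.

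Our first contribution is the answer in HT. Individual mean waiting times admit no bound at all, while the worst-case ratio between the mean sojourn times under two orders is $N^2/2+O(N)$.

Our second and main contribution is the answer at every load. For $N\ge4$ and each $0<\rho<1$, the worst-case ratios over all networks of Section 2 and all pairs of orders are as follows.

| Mean of | All networks | No queue visited twice |
|---|---|---|
| first wait of an external customer | $\Theta(N)$ | $\Theta(N)$ |
| time along a path through at most $K\le N$ distinct queues | $\Theta(NK)$ | $\Theta(N\min\{K,\frac1{1-\rho}\})$ |
| sojourn time | $\Theta(N^2)$ | $\Theta(N\min\{N,\frac1{1-\rho}\})$ |

The implied constants are absolute, though large and not optimized. In particular, the upper bounds are uniform in the load, the distributions and the number of services per customer. The examples at fixed load use zero service times at some queues (see Remark 2).

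We use the branching structure of gated polling [9], in a form close to the descendant-set method [6]. The main step is an anti-concentration estimate for the number of cycles spanned by a chain of descendants. It is related to the bound $n/t$ of Norris, Peres and Zhai [8] on the probability that an $n$-state Markov chain first hits a state at time $t$, and to Spijker's lemma [11]. As in [8], we cut a long path at each of its positions. Here the clock counts cycles instead of steps, and the services of one customer are correlated.

Section 2 fixes the model and Section 3 treats HT. Section 4 contains the estimates for arbitrary loads, which Section 5 turns into an approximation and the general upper bound. Section 6 gives the matching examples and treats networks in which no queue is visited twice.

## 2 Model description

External customers enter $Q_i$ at Poisson rate $\lambda_i$, and $\lambda=\sum_i\lambda_i$. A service at $Q_i$ has mean $b_i\ge0$ and finite second moment $b_i^{(2)}$. The customer then joins $Q_j$ with probability $p_{i,j}$ and otherwise leaves. Every customer leaves eventually. We write $P=(p_{i,j})$. The throughputs solve $\gamma_i=\lambda_i+\sum_j\gamma_jp_{j,i}$ and are assumed positive. Put $\rho_i=\gamma_ib_i$ and assume $\rho=\sum_i\rho_i\in(0,1)$. The load is varied by scaling all $\lambda_i$ together.

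A *visit order* is a cyclic arrangement of the queues. During a visit the server serves, in order of arrival, the customers present when the visit began. On leaving $Q_i$ it incurs a switch-over time $R_i\ge0$, whose law does not depend on the visit order. The total switch-over time in a cycle has mean $r>0$ and variance $v<\infty$. All arrival processes, service times, switch-over times and routing decisions are independent. Write
$$\mu=\frac1{1-\rho},\qquad c=r\mu .$$

All delays are in steady state. The waiting time at $Q_i$ is $W_i$, and the sojourn time of an arbitrary external customer is $T$. A *path* $\omega=(i_1,\dots,i_m)$ is a sequence of queues at which an external customer receives its first $m$ services with positive probability. For such a customer, $T_\omega$ is the time from arrival to the end of the $m$th service. Thus $\mathbb E[T]$ is an average of the numbers $\mathbb E[T_\omega]$, with weights that do not depend on the visit order.

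Our examples have two groups of queues, $A_1,\dots,A_K$ and $B_1,\dots,B_q$, and compare the orders
$$\pi=(A_1,B_1,\dots,B_q,A_K,\dots,A_2),\qquad \pi'=(A_1,\dots,A_K,B_q,\dots,B_1).\tag{1}$$

## 3 Heavy-traffic analysis

In this section all $b_i$ are positive, and a hat denotes evaluation at $\rho=1$. Let $\tilde b_i$ and $\tilde b_i^{(2)}$ be the first two moments of the total remaining service of a customer joining $Q_i$.

Consider the periodic fluid model with cycle length one [3, Section 3.1]. The visit to $Q_k$ lasts $\hat\rho_k$. During it, fluid leaves $Q_k$ at rate $1/b_k$ and enters each $Q_i$ at rate $\hat\lambda_i+p_{k,i}/b_k$. The content of $Q_i$ is largest when its visit begins, and then equals $\hat\gamma_i$. Write its time average as $\hat\gamma_i\phi_i$, so that $\phi_i\le1$, and put
$$\nu=\sum_i\hat\gamma_i\phi_i,\qquad \delta=\sum_i\hat\gamma_i\tilde b_i\phi_i,\qquad \sigma^2=\sum_i\hat\lambda_i\tilde b_i^{(2)}.$$
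Theorem 2 of [1], which we use only in this section, states that
$$\lim_{\rho\uparrow1}(1-\rho)\mathbb E[W_i]=\Big(r+\frac{\sigma^2}{2\delta}\Big)\phi_i .\tag{2}$$
Summing over queues gives
$$T^{HT}:=\lim_{\rho\uparrow1}(1-\rho)\mathbb E[T]=\Big(r+\frac{\sigma^2}{2\delta}\Big)\frac{\nu}{\hat\lambda}.$$

**Lemma 1.** *For every order and every $i$, $\hat\gamma_i\tilde b_i\le\delta$ and $\hat\gamma_i\le2\nu$.*

*Proof.* Work enters and leaves the fluid model at rate one, so the total work equals $\delta$ at all times. When the visit to $Q_i$ begins, that queue alone holds work $\hat\gamma_i\tilde b_i$.

Next let visits to $Q_i$ begin at times $0$ and $1$. Of the fluid that is in $Q_i$ at time $1$, let $f(t)$ be the amount already in the network at time $t\in[0,1]$. All external input to $Q_i$ contributes to $f$. For $j\ne i$, a fixed proportion of the input to $Q_j$ contributes until the visit to $Q_j$ begins, and none afterwards. Hence $f$ is concave and nonnegative, with $f(1)=\hat\gamma_i$. It follows that $\nu\ge\int_0^1f\ge\hat\gamma_i/2$. ∎

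**Theorem 1.** *Consider networks with positive mean service times.*

*(a) For $N=3$, the ratio between the limits (2) at the same queue under two orders can be arbitrarily large.*

*(b) For $N\ge3$, the supremum of the ratio between the values of $T^{HT}$ under two orders lies between $\frac12(N-1)(N-2)$ and $\frac12(N+\frac12)^2$.*

*Proof.* Let primes refer to the second order. The ratio in (b) is at most $(\nu/\nu')\max\{1,\delta'/\delta\}$. Set
$$y_i=\frac{\hat\gamma_i\phi_i}{2\nu'},\qquad z_i=\frac{\hat\gamma_i\tilde b_i\phi_i'}{\delta}.$$
By Lemma 1, $y_i\le1$ and $z_i\le\phi_i'\le1$. Therefore
$$y_i+z_i\le1+y_iz_i\le1+\frac{\hat\gamma_i\phi_i'}{2\nu'},$$
and $\sum_i(y_i+z_i)\le N+\frac12$. This gives
$$\frac{\nu}{\nu'}\,\frac{\delta'}{\delta}=2\sum_iy_i\sum_iz_i\le\tfrac12\big(N+\tfrac12\big)^2 .$$
Also $\nu/\nu'\le2N$, which is smaller than this bound for $N\ge3$.

For the lower bounds take two tandem lines $A_1\to\dots\to A_K$ and $B_1\to\dots\to B_q$, with $K+q=N$ and the orders (1). The service time is $1$ at $B_q$ and $\varepsilon^2$ elsewhere. The arrival rate at $A_1$ is $1/\varepsilon$ times that at $B_1$, and $r=\varepsilon$.

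As $\varepsilon\downarrow0$, the visit to $B_q$ fills the cycle and $\sigma^2\to1$. Moreover $\hat\gamma_i\tilde b_i$ tends to $1$ on the $B$-line and to $0$ on the $A$-line. If $q\ge2$, then $\phi_i\to\frac12$ at $A_1$, $B_1$ and $B_q$. At any other queue, $\phi_i\to1$ if the server passes $B_q$ on its way from the upstream queue, and $\phi_i\to0$ otherwise.

Hence $\nu/\nu'\to2K-1$, $\delta\to1$ and $\delta'\to q-1$. The ratio tends to $(2K-1)(N-K-1)$, and $K=\lfloor N/2\rfloor$ gives (b).

For (a) take $K=2$ and $q=1$. Now $\delta,\delta'\to1$, so the limit (2) at $A_2$ tends to $\frac12$ under $\pi$ and to $0$ under $\pi'$. ∎

## 4 Analysis for arbitrary loads

Fix a visit order and relabel the queues so that it reads $1,\dots,N$. Any queue may be chosen as $Q_1$. Let $C_n$ be the length of cycle $n$, measured between visit beginnings at $Q_1$.

**Words.** A *word* is a finite sequence $x=(x_1,\dots,x_n)$ of labels. A *descent* is a step with $x_{k+1}\le x_k$, and $\operatorname{des}(x)$ is the number of descents. A customer routed along a descent is next served in the following cycle. Along any other step it is served in the same cycle. Labels increase strictly between descents, so:

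> (D) A position in a word is determined by its label and the number of descents before it.

Put $M_{i,j}=p_{i,j}+b_i\lambda_j$. The empty word has weight one, and otherwise
$$\operatorname{wt}(x)=\lambda_{x_1}M_{x_1,x_2}\cdots M_{x_{n-1},x_n}b_{x_n}.$$
With $p$ in place of $M$, these products sum to $\rho$ over nonempty words. Dividing by $\rho$ gives the law of a random word, which we call a *segment*. Expanding the factors $M$ yields
$$\operatorname{wt}(x)=\sum_{k\ge0}\rho^k\,\mathbb P(k\text{ independent segments concatenate to }x).\tag{3}$$
In particular, the total weight is $\mu$.

Let $u(d)$ be the weight of the words with $d$ descents, and $g_n$ the weight of the words of length $n$. Of these two sequences, only $u$ depends on the visit order. By (3), $(g_n)$ is a defective renewal sequence, with
$$\sum_{n\ge0}g_nz^n=\frac1{1-z\,\underline\lambda^{\top}(I-zP)^{-1}\underline b}.\tag{4}$$
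Its renewal function $G(y)=\sum_{0\le n<y}g_n$ is therefore subadditive, so $G(ky)\le kG(y)$ for integers $k\ge1$.

**Windows.** For a nonnegative summable function $f$ on $\mathbb Z$, write $|f|$ for its total mass and $f[n,n+L)$ for its mass on an interval. For integers $L\ge1$ define
$$H_L(f,f')=\sum_{a,a'}f(a)f'(a')\Big(1-\frac{|a-a'|}L\Big)^+=\frac1L\sum_nf[n,n+L)\,f'[n,n+L),$$
and $H_L(f)=H_L(f,f)$. Then $\sqrt{H_L}$ is a shift-invariant norm, nondecreasing in $f$ and in $L$. The triangle inequality gives $H_L(f*f')\le|f'|^2H_L(f)$. Positivity gives $H_L(\sum_jf_j)\ge\sum_jH_L(f_j)$.

**Lemma 2.** *For integers $k\ge1$ and $L'\ge L$,*
$$H_{kL}(f)\le kH_L(f),\qquad \frac{H_{L'}(f)}{L'}\le\frac{2H_L(f)}L.\tag{5}$$
*If $f'$ is supported in $[0,L')$, then*
$$H_L(f*f')\ge\frac L{8L'}\,|f'|^2H_{L'}(f).\tag{6}$$

*Proof.* Splitting a window of length $kL$ into $k$ windows and applying Cauchy–Schwarz gives the first inequality. The second follows with $k=\lceil L'/L\rceil$. Finally, $(f*f')[n,n+2L')\ge|f'|\,f[n,n+L')$, so $H_{2L'}(f*f')\ge\frac12|f'|^2H_{L'}(f)$. Now apply (5). ∎

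**Customers.** Let a generic external customer visit the queues $J_1,J_2,\dots$ with service times $Y_1,Y_2,\dots$. Extend $Y$ by zero to $\mathbb Z$. Put $d_a=\operatorname{des}(J_1,\dots,J_a)$ and
$$X(d)=\sum_aY_a\mathbf 1\{d_a=d\}.$$
Thus $Y$ records the customer's work per service, and $X$ its work per cycle.

Clearly $|d_a-d_{a'}|\le|a-a'|$. By (D), $|d_a-d_{a'}|<L$ implies $|a-a'|<NL$. Hence
$$H_L(Y)\le H_L(X)\le2H_{2NL}(Y)\le4NH_L(Y).\tag{7}$$

For a functional $f$ of the customer write $\mathcal Ef=\lambda\mathbb E[f]+(v/c)f_0$, where $f_0$ is its value for a single service of length one. The second term will account for the switch-over times. Define
$$S(L)=\mathcal EH_L(Y)=\frac vc+\sum_i\gamma_ib_i^{(2)}+2\sum_{d=1}^{L-1}\Big(1-\frac dL\Big)\sum_i\rho_i(P^d\underline b)_i,\tag{8}$$
$$\psi(L)=\frac{S(L)}L,\qquad F(L)=\mathcal EH_L(X*u).$$
The function $S$ does not depend on the visit order. It plays the part of an index of dispersion for work [5], with time counted in services.

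Finally, let $\Gamma(k)=\mathbb E[C_0C_k]/c$ and
$$V(L)=\frac{\mathbb E[(C_1+\dots+C_L)^2]}{Lc}=\sum_k\Gamma(k)\Big(1-\frac{|k|}L\Big)^+ .$$
As for $H_L$, the function $V$ is nondecreasing and $V(kL)\le kV(L)$.

**Lemma 3.** *We have $\mathbb E[C_0]=c$ and $\frac14F(L)\le V(L)-Lc\le4F(L)$.*

*Proof.* Let *slot* $nN+i$ consist of the visit to $Q_i$ in cycle $n$ and the ensuing switch-over. Let $D_t$ be the length of slot $t$, and $R_t$ its switch-over time.

To *launch* a word $x$ from slot $t$ is to move to the first later slot that serves $x_1$, from there to the first later slot that serves $x_2$, and so on. Let $U(t,s)$ be the weight of the words that, launched from $t$, end in $s$. Then $U(t,t)=1$, $U(t+N,s+N)=U(t,s)$ and $\sum_sU(t,s)=\mu$.

Give each slot an independent rate-$\lambda$ Poisson process on $[0,\infty)$, whose points are marked with complete routes and service times. The arrivals in slot $t$ are its points in $[0,D_t]$. Because service is gated, $D_t$ is independent of that process. If $Z_t(s)$ is the work these arrivals bring to slot $s$, then
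$$D_s=R_s+\sum_{t<s}Z_t(s).$$
Start the system empty in a remote slot. As that slot recedes, the $D_s$ increase to their steady-state version. The moment identities below hold for each starting slot, and pass to the limit by monotone convergence.

Given the history up to the determination of $D_t$, the vector $Z_t$ is compound Poisson with mean $D_th(t,\cdot)$. Here $h(t,s)$ is $\rho$ times the probability that a segment launched from $t$ ends in $s$. By (3), $U=\sum_kh^k$. Solving the recursion gives, for a finite set $\mathcal I$ of slots,
$$\sum_{s\in\mathcal I}D_s=\sum_tR_tU(t,\mathcal I)+\sum_t\sum_s\big(Z_t(s)-D_th(t,s)\big)U(s,\mathcal I).$$
Taking expectations and using periodicity gives $\mathbb E[C_0]=r\mu=c$.

The terms of the second sum over $t$ are martingale differences and are uncorrelated with the switch-over times. Hence
$$\operatorname{Var}\sum_{s\in\mathcal I}D_s=\sum_t\operatorname{Var}(R_t)\,U(t,\mathcal I)^2+\sum_t\lambda\,\mathbb E[D_t]\;\mathbb E\Big(\sum_aY_aU(t_a,\mathcal I)\Big)^2,$$
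where $t_1<t_2<\dots$ are the service slots of a generic customer arriving in slot $t$.

Let $\mathcal I$ consist of $L$ consecutive cycles. Write $e_t(n)=U(t,\text{cycle }n)$ and $f_t=\sum_aY_ae_{t_a}$. Periodicity gives
$$V(L)-Lc=\frac1c\sum_{t=1}^N\Big(\operatorname{Var}(R_t)H_L(e_t)+\lambda\,\mathbb E[D_t]\,\mathbb E H_L(f_t)\Big).$$

A word $x$ launched from cycle $n$ ends in cycle $n+\operatorname{des}(x)$ or the next one. So, up to a common shift, $f_t$ arises from $X*u$ by moving each piece of mass by zero or one. Each of these two functions is then dominated by the sum of two shifts of the other, and their values of $H_L$ differ by a factor at most $4$. The same holds for $e_t$ and $u$. Since $\sum_{t=1}^N\mathbb E[D_t]=c$, the lemma follows. ∎

For a path $\omega$, choose $Q_1$ to be its first queue, and put $\ell=1+\operatorname{des}(\omega)$. A customer on this path who arrives in cycle $-1$ is served in fixed slots $1=t_1<\dots<t_m$, the last of which lies in cycle $\ell-1$. Define
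$$O^-=b_{i_m}+\sum_{a<m}b_{i_a}\sum_{s<t_m}U(t_a,s),\qquad O^+=\sum_{a\le m}b_{i_a}\sum_{s\le t_m}U(t_a,s).$$

**Lemma 4.** *We have*
$$\tfrac12V(\ell)+O^-\le\mathbb E[T_\omega]\le2V(\ell)+O^+ .$$
*The mean first wait of an external customer at $Q_1$ lies between $\frac12V(1)$ and $2V(1)$.*

*Proof.* We use the Mecke formula [7, Theorem 4.1]: the expected sum of a functional over the points of a Poisson process is the integral, against the intensity, of its expectation with one point added. It shows that $c\,\mathbb E[T_\omega]$ is the expected integral, over all arrival instants in cycle $-1$, of the path time of a customer added at that instant.

Let $D_s^+$ be the slot lengths with this customer added. Then $D_s^+-D_s$ consists of its own service in slot $s$, if any, and the work brought to slot $s$ by the points in $(D_t,D_t^+]$ of earlier slots $t$. By induction on $s$, its conditional mean given cycle $-1$ is $\sum_ab_{i_a}U(t_a,s)$ for $s\le t_m$.

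The path time consists of the rest of cycle $-1$, the slots $1,\dots,t_m-1$, and a part of slot $t_m$ that includes the customer's own service. Therefore
$$\frac1c\mathbb E\Big[\tfrac12C_{-1}^2+C_{-1}\sum_{s=1}^{t_m-1}D_s\Big]+O^-\le\mathbb E[T_\omega]\le\frac1c\mathbb E\Big[\tfrac12C_{-1}^2+C_{-1}\sum_{s=1}^{t_m}D_s\Big]+O^+.\tag{9}$$
The first term on the left is at least $\frac12\sum_{|k|<\ell}\Gamma(k)\ge\frac12V(\ell)$. The first term on the right is at most
$$\sum_{k=0}^{\ell}\Gamma(k)\le\frac{\mathbb E[(C_1+\dots+C_\ell)(C_1+\dots+C_{2\ell})]}{\ell c}\le2V(\ell),$$
by Cauchy–Schwarz. For the first wait, take $m=1$ and subtract $O^-=O^+=b_{i_1}$. ∎

The danger is that some visit order makes many long words end in the same cycle, which would inflate $F$. The next two lemmas limit this effect to a factor of order $N$.

**Lemma 5.** *Let $1\le L\le n\le\infty$. For every $d$, the words with $d$ descents and length in $[L,n]$ have total weight at most $NG(2n)/L$.*

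*Proof.* Fix a label $k$. Consider the words of length at most $n$ with $d$ descents. Let $\alpha_k(d)$ be the weight of those that end in $k$, with the final factor $b_k$ omitted. Let $\beta_k(d)$ be the weight of those that start with $k$, with the initial factor $\lambda_k$ omitted. Let $f(d)$ be the weight of all words of length less than $2n$ with $d$ descents, so that $|f|=G(2n)$.

Glue a word counted by $\alpha_k(d)$ to one counted by $\beta_k(d')$ at their common letter $k$. The weights multiply, and by (D) the gluing is injective for fixed $k,d,d'$. Hence
$$\alpha_k(d)\beta_k(d')\le f(d+d').$$
Unless one of the two sequences vanishes, both are therefore summable. In the Euclidean norm,
$$\|\alpha_k\|^2\|\beta_k\|^2\le\sum_{d}f(d)\,(\alpha_k*\beta_k)(d)\le|f|\,\|\alpha_k\|\,\|\beta_k\|.$$
In all cases we get $(\alpha_k*\beta_k)(d)\le|f|$ for every $d$.

A word of length in $[L,n]$ can be cut at each of its positions. If it has $d$ descents, it is counted at least $L$ times in $\sum_k(\alpha_k*\beta_k)(d)\le N|f|$. ∎

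**Lemma 6.** *For all $L\ge1$ and $d\in\mathbb Z$,*
$$\lambda\,\mathbb E\sum_{|a-a'|\ge2L}Y_aY_{a'}\mathbf 1\{d_{a'}-d_a=d\}\le2N\psi(L).$$

*Proof.* By symmetry it suffices to bound the part $\Delta$ with $a'-a\ge2L$ by $N\psi(L)$, for every $d$. For such a pair there are $L^2$ choices of $s\in(a,a+L]$ and $s'\in[a'-L,a')$, and all have $s\le s'$. The Markov property at $s$ and $s'$ gives
$$L^2\Delta\le\sum_{k,l}(\alpha_k*\Pi_{k,l}*\beta_l)(d),$$
where now
$$\begin{aligned}
\alpha_k(n)&=\lambda\,\mathbb E\sum_s\mathbf 1\{J_s=k\}\sum_{s-L\le a<s}Y_a\mathbf 1\{d_s-d_a=n\},\\
\Pi_{k,l}(n)&=\mathbb E\big[\#\{s'\ge s:J_{s'}=l,\ d_{s'}-d_s=n\}\;\big|\;J_s=k\big],\\
\beta_l(n)&=\mathbb E\Big[\sum_{s'<a'\le s'+L}Y_{a'}\mathbf 1\{d_{a'}-d_{s'}=n\}\;\Big|\;J_{s'}=l\Big].
\end{aligned}$$
For fixed $k,l,n$, each of $s,s'$ determines the other by (D). Thus $\Pi_{k,l}(n)\le1$ and $\gamma_k\Pi_{k,l}(n)\le\gamma_l$. It follows that $\Pi_{k,l}(n)\le\sqrt{\gamma_l/\gamma_k}$, and
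$$L^2\Delta\le\Big(\sum_k\frac{|\alpha_k|}{\sqrt{\gamma_k}}\Big)\Big(\sum_l\sqrt{\gamma_l}\,|\beta_l|\Big).$$
Since $\lambda\mathbb E\sum_s\mathbf 1\{J_s=k\}=\gamma_k$, Cauchy–Schwarz gives
$$\sum_k\frac{|\alpha_k|^2}{\gamma_k}\le\lambda\,\mathbb E\sum_sY[s-L,s)^2\le LS(L).$$
The first factor is therefore at most $\sqrt{NLS(L)}$. So is the second, by the same argument applied to
$$\gamma_l|\beta_l|=\lambda\,\mathbb E\sum_s\mathbf 1\{J_s=l\}\,Y[s+1,s+1+L).$$
Hence $\Delta\le NS(L)/L$. ∎

## 5 Approximation

Using only the quantities in (4) and (8), define
$$\Psi(L)=L\sum_{n,n'\ge0}g_ng_{n'}\,\psi(\max\{L,n,n'\}),$$
$$\Phi_\omega=mc+\Psi(m)+\sum_{a=1}^mb_{i_a}G(m-a+1).\tag{10}$$
Neither depends on the visit order. The three terms of (10) account for the mean cycle length, its fluctuations, and the work caused by the customer itself.

**Lemma 7.** *For every order and every $L$, $\ \Psi(L)/224\le F(L)\le374N\,\Psi(L)$.*

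*Proof.* Lay the weights of all words end to end on $(0,\mu)$, in order of nondecreasing length. The word covering the point $y$ has length $n(y)=\min\{n:g_0+\dots+g_n\ge y\}$.

Let $j^*$ be the largest $j$ with $2^j<\mu$. Layer $0$ is $(0,1]$, which holds the empty word. For $0\le j\le j^*$, layer $j+1$ is $(2^j,2^{j+1}]\cap(0,\mu)$. Let $u_j$ be the part of $u$ that comes from layer $j$, splitting a word's weight if necessary. Put
$$L_j=\max\{L,n(2^j)\},\qquad \Sigma=L\sum_{j=0}^{j^*}4^j\psi(L_j).$$

*Comparison with $\Psi$.* We have
$$\Psi(L)=L\int_0^\mu2y\,\psi(\max\{L,n(y)\})\,dy.$$
The factor $\psi$ equals $\psi(L_0)=\psi(L)$ on layer $0$. By (5), for $j\le j^*$ it is at least $\psi(L_j)/2$ on layer $j$ and at most $2\psi(L_j)$ on layer $j+1$. Hence
$$\tfrac38\Sigma\le\Psi(L)\le7\Sigma.\tag{11}$$

*Lower bound.* For $j\le j^*$, the function $u_j$ is supported in $[0,L_j)$ and has mass at least $2^{j-1}$. By (6) and (7),
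$$F(L)\ge\sum_{j=0}^{j^*}\mathcal EH_L(X*u_j)\ge\sum_{j=0}^{j^*}\frac{L}{8L_j}4^{j-1}S(L_j)=\frac\Sigma{32}.$$

*Upper bound.* Let $\bar u_j=u_0+\dots+u_j$. Expanding the quadratic form gives
$$F(L)\le\mathcal EH_L(X)+2\sum_{j=0}^{j^*}E_j,\qquad E_j=\mathcal EH_L(X*u_{j+1},X*\bar u_{j+1}).$$
By (7), $\mathcal EH_L(X)\le4NL\psi(L)\le4N\Sigma$. Note that $|u_{j+1}|\le2^j$ and $|\bar u_{j+1}|\le2^{j+1}$. If $L_j=L$, Cauchy–Schwarz and (7) therefore give $E_j\le8N4^jL\psi(L_j)$.

Suppose instead that $L_j=n(2^j)>L$. The words in layer $j+1$ have length in $[L_j,n]$, where $n=n(2^{j+1})$ for $j<j^*$ and $n=\infty$ for $j=j^*$. In both cases $G(2n)\le2G(n)\le2^{j+2}$. Lemma 5 gives $\max u_{j+1}\le N2^{j+2}/L_j$.

Now write $E_j=\mathcal E\sum_{a,a'}Y_aY_{a'}\chi(d_{a'}-d_a)$, where
$$\chi(d)=\sum_{k,k'}u_{j+1}(k)\,\bar u_{j+1}(k')\Big(1-\frac{|d+k'-k|}L\Big)^+.$$
The triangular kernel has mass $L$, so
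$$\max\chi\le8N4^jL/L_j,\qquad|\chi|\le2\cdot4^jL.$$
We split $E_j$ into near and far pairs. By (5),
$$\mathcal E\sum_{|a-a'|<2L_j}Y_aY_{a'}\le2S(4L_j)\le8S(L_j),$$
so the near pairs contribute at most $64N4^jL\psi(L_j)$. By Lemma 6, the remaining pairs contribute at most $2N\psi(L_j)|\chi|\le4N4^jL\psi(L_j)$.

Thus $E_j\le68N4^jL\psi(L_j)$ for all $j$, and $F(L)\le140N\Sigma$. Together with (11) this proves the lemma. ∎

**Theorem 2.** *For every network of Section 2, every visit order, and every path $\omega$ through at most $K$ distinct queues,*
$$\frac{\Phi_\omega}{2000K}\le\mathbb E[T_\omega]\le3000N\,\Phi_\omega .$$
*The mean first wait of an external customer obeys the same bounds with $K=1$ and with $c+\Psi(1)$ in place of $\Phi_\omega$. Consequently a change of order multiplies mean first waits by at most $O(N)$, $\mathbb E[T_\omega]$ by at most $O(NK)$, and $\mathbb E[T]$ by at most $O(N^2)$, with absolute constants.*

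*Proof.* By (D), $m/K\le\ell\le m$, so $V(m)/K\le V(\ell)\le V(m)$. Lemmas 3 and 7 give
$$mc+\Psi(m)/896\le V(m)\le mc+1496N\Psi(m).$$
By Lemma 4, it remains to bound $O^\pm$. Each step of a launched word advances between $1$ and $N$ slots. Since $t_m-t_a\le N(m-a)$,
$$\sum_{s\le t_m}U(t_a,s)\le G(N(m-a+1))\le NG(m-a+1).$$
Among $K+1$ consecutive services on the path, two are at the same queue, so $t_{a+K}\ge t_a+N$. A word of length $n<(m-a)/K$ launched from $t_a$ therefore ends before $t_m$. For $a<m$ this gives
$$\sum_{s<t_m}U(t_a,s)\ge G\Big(\frac{m-a}K\Big)\ge\frac{G(m-a+1)}{2K}.$$
For $a=m$, note that $G(1)=1$. Adding these estimates proves the theorem. ∎

## 6 Examples

In both examples below, $\omega$ is a tandem line $A_1\to\dots\to A_K$ with zero service and switch-over times, and the orders are those in (1). A customer on this line first waits for the next cycle to begin. Under $\pi'$ it then leaves at once, while under $\pi$ it stays for $K-1$ more cycles. The two sides of (9) coincide and give
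$$\mathbb E_\pi[T_\omega]=\tfrac12\Gamma_\pi(0)+\sum_{k=1}^{K-1}\Gamma_\pi(k),\qquad\mathbb E_{\pi'}[T_\omega]=\tfrac12\Gamma_{\pi'}(0).\tag{12}$$
The arrival rate at $A_1$ affects no delay. As it tends to infinity, $\mathbb E[T]\to\mathbb E[T_\omega]$, so lower bounds on the worst-case ratio for $T_\omega$ carry over to $T$. For $K=1$, $T_\omega$ is a first wait.

**Theorem 3.** *Let $1\le K\le N-2$, $0<\rho_0<1$ and $\varepsilon>0$. There is a network with $N$ queues, a path $\omega$ through $K$ of them, and two visit orders such that, for all $\rho\in[\rho_0,1)$ simultaneously,*
$$\frac{\mathbb E_\pi[T_\omega]}{\mathbb E_{\pi'}[T_\omega]}\ge(2K-1)(N-K-1)-\varepsilon.$$

*Proof.* Let $q=N-K-1$, and insert a queue $B_0$ at the front of the $B$-block in both orders. Customers enter $B_0$ at rate $\rho\eta$ and circulate along $B_0\to B_1\to\dots\to B_q\to B_0$. Service takes no time at $B_0$ and one unit at the other $B$-queues. After each unit of service the customer leaves with probability $\eta$. The only nonzero switch-over follows $B_0$ and has length $\eta$.

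Each $B$-customer present at the start of a cycle receives $\kappa$ units in that cycle, unless it leaves earlier. Here $\kappa=q$ under $\pi$ and $\kappa=1$ under $\pi'$. New arrivals start in the next cycle. The visit order thus sets the quantum of a round-robin queue.

Below, error terms refer to $\eta\downarrow0$ with $N$ fixed, and are uniform in $\rho$. The mean service of a customer in one cycle is $y=\kappa+O(\eta)$, and it leaves in that cycle with probability $\eta y$. The number $Z$ of $B$-customers at the start of a cycle is a branching process with Poisson$(\rho\eta^2)$ immigration. Its offspring mean and second factorial moment are
$$\theta=1-(1-\rho)\eta y,\qquad f=2\rho\eta\kappa+O(\eta^2).$$
In steady state, with $c=\eta/(1-\rho)$,
$$\mathbb E[Z]=\frac{\rho c}y,\qquad(1-\theta^2)\,\mathbb E[Z(Z-1)]=(f+2\theta\rho\eta^2)\,\mathbb E[Z]+\rho^2\eta^4 .$$
Hence $(1-\rho)\mathbb E[Z(Z-1)]/c=\rho^2/\kappa+O(\eta)$, and so
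$$(1-\rho)\,\mathbb E[Z^2]/c=\rho/\kappa+O(\eta).$$

We have $C_0\le\eta+\kappa Z$ and $\Gamma(k)\le\Gamma(0)$. In the other direction, let $Z'$ count those of the $Z$ customers who survive $K$ cycles. Then $C_k\ge\kappa Z'$ for $0\le k<K$, and $\mathbb E[Z'^2]\ge(1-\eta)^{2\kappa K}\mathbb E[Z^2]$. Together these bounds give
$$(1-\rho)\Gamma(k)=\kappa\rho+O(\eta),\qquad0\le k<K.$$
By (12), the ratio tends to $(2K-1)q$, uniformly in $\rho\ge\rho_0$. ∎

Applying Theorem 3 with $\min\{K,\lfloor N/2\rfloor\}$ in place of $K$ shows that all three ratios in Theorem 2 have the right order at every load.

**Remark 1 (Optimality of the approximation).** By Theorem 2, $\sqrt{N/K}\,\Phi_\omega$ is always within a factor $O(\sqrt{NK})$ of $\mathbb E[T_\omega]$. Any formula that ignores the visit order assigns one value to both orders in Theorem 3. It must miss one of the true values by at least the square root of their ratio, so the order $\sqrt{NK}$ cannot be improved.

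**Remark 2 (Zero times).** Replacing the zero service and switch-over times in these examples by a small $\varepsilon$ changes the load and the mean path times (12) arbitrarily little. In the construction of Lemma 3 the slot lengths are monotone in $\varepsilon$. They converge in mean because $c$ does, and hence in mean square by dominated convergence. Both sides of (9) then converge to (12).

The network in Theorem 3 has a loop. Without loops, the quadratic effect occurs only near saturation.

**Theorem 4.** *Let $N\ge4$, $1\le K\le N$ and $0<\rho<1$. Consider networks with $N$ queues and load $\rho$ in which no customer can visit a queue twice, and paths through at most $K$ queues. The supremum of the ratio between mean path times under two orders is $\Theta(N\min\{K,\mu\})$. For $\mathbb E[T]$ it is $\Theta(N\min\{N,\mu\})$. The constants are absolute.*

*Proof.* We use two consequences of (3). First, the concatenations of fewer than $\lceil\mu\rceil$ segments have total weight
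$$\mu\big(1-\rho^{\lceil\mu\rceil}\big)\ge\mu/2.\tag{13}$$
Second, $u(d)\le3$ for all $d$. To see this, append independent segments one at a time. Once the number of descents equals $d$, it still does so $l$ segments later only if the first letters of those segments increase strictly. This has probability at most $1/l!$, so $u(d)\le\sum_l1/l!<3$.

*Upper bound.* Put $S_\infty=\mathcal E|Y|^2$ and $b_\omega=\sum_ab_{i_a}$. For any order,
$$F(K)\le S_\infty H_K(u)\le S_\infty\,\mu\min\{\mu,3K\}.$$
Since $\ell\le m\le K$, the words counted in $O^+$ have fewer than $K$ descents. Hence $O^+\le b_\omega\min\{\mu,3K\}$. Also $O^-\ge b_\omega$.

Routes and segments have length at most $N$. Take $L'=2N\lceil\mu\rceil\le4N\mu$. Then $S(L')\ge S_\infty/2$, and the concatenations in (13) have fewer than $L'$ descents. By (6) and (7), $F(1)\ge\mu S_\infty/(256N)$. Lemmas 3 and 4 now give, for every order,
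$$\frac c2+\frac{\mu S_\infty}{2048N}+b_\omega\le\mathbb E[T_\omega]\le2Kc+(8\mu S_\infty+b_\omega)\min\{\mu,3K\}.$$
The ratio of the two sides is $O(N\min\{K,\mu\})$.

*Lower bound.* We may assume $K\le N/2$, so that $q=N-K\ge N/2\ge2$. Let $B_1\to\dots\to B_q$ be a tandem line with unit service times and arrival rate $\rho/q$. The only nonzero switch-over follows $B_1$ and has length $\rho$. Thus $v=0$ and $c=\rho\mu$. A segment is $(B_1,\dots,B_j)$ with $j$ uniform on $\{1,\dots,q\}$.

Under $\pi$, $X$ is a point mass of size $q$, and $k$ segments have at most $k$ descents. Apply (6) and (13) with $L'=\max\{K,\lceil\mu\rceil\}$ to get
$$F_\pi(K)\ge\frac\rho q\cdot\frac K{8L'}\cdot\frac{\mu^2}4\cdot q^2\ge\frac{\rho\mu q\min\{K,\mu\}}{64}.$$

Under $\pi'$, $X$ is the indicator of $[0,q)$, and a segment of length $j$ adds at least $j-1$ descents. Once the number of descents enters a given interval of $q$ integers, it is still there $l$ segments later with probability at most $\binom{q-1+l}{l}q^{-l}$. Therefore
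$$\max(X*u)\le\sum_{l\ge0}\binom{q-1+l}lq^{-l}=(1-1/q)^{-q}\le4.$$
As $|X*u|=q\mu$, this gives $F_{\pi'}(1)\le4\rho\mu$.

By (12) and Lemma 3,
$$\frac{\mathbb E_\pi[T_\omega]}{\mathbb E_{\pi'}[T_\omega]}\ge\frac{V_\pi(K)}{V_{\pi'}(1)}\ge\frac{F_\pi(K)/4}{c+4F_{\pi'}(1)}\ge\frac{q\min\{K,\mu\}}{4352}.$$
For $\mathbb E[T]$, average the upper bound over paths. In the lower bound, take $K=\lfloor N/2\rfloor$ and let the arrival rate at $A_1$ tend to infinity. ∎

At a fixed load, our bounds leave the leading constant undetermined. We do not know whether the HT constant $\frac12$ of Theorem 1 is also the right one there.
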